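\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eqdef}{\coloneqq}
\newcommand{\dotprod}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\SP}{\texttt{SP2}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{argmin}

\title{\texttt{SP2} Converges Globally on Bilinear Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

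\begin{document}
\maketitle

\begin{abstract}
The second order stochastic Polyak method \SP{} projects onto one sampled quadratic equation at a time. It was designed for non-convex problems such as matrix completion, but its analysis covers only convex quadratics. We prove that \SP{}, with Kaczmarz-type sampling, solves \emph{every} consistent system of bilinear equations from \emph{every} starting point of full row rank. The number of steps is polynomial, the convergence is eventually linear, and there is no step size. The rank condition cannot be dropped: a narrow factorization fails on a $2\times1$ matrix from an open set of starting points. The proof rests on a second order effect. Every exact projection increases a determinant, and this forces the method to shrink its own steps. The same effect gives a statistical guarantee. From isotropic orthogonal measurements, \SP{} estimates any matrix at the optimal rate for its nuclear norm, up to logarithms, without regularization or knowledge of the rank.
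\end{abstract}

\section{Introduction}

We study the non-convex problem
\begin{equation}\label{eq:main}
\min_{W\in\R^{d\times k}}\Big\{f(W)\eqdef\frac1n\sum_{i=1}^n r_i(W)^2\Big\},
\qquad r_i(W)\eqdef\dotprod{A_i,WW^\top}-b_i .
\end{equation}
The main example is a system of bilinear equations $\dotprod{B_i,UV^\top}=y_i$. Once each $B_i$ is scaled to spectral norm one, it takes this form with
\begin{equation}\label{eq:bilinear}
W=\begin{pmatrix}U\\V\end{pmatrix},\qquad
A_i=\begin{pmatrix}0&B_i\\B_i^\top&0\end{pmatrix},\qquad b_i=2y_i .
\end{equation}
This covers matrix completion, matrix sensing and two-layer linear networks. We only use the following properties.

\begin{assumption}\label{ass:main}
Each $A_i$ is symmetric, with $\tr A_i=0$, $\lambda_{\max}(A_i)=1$ and $\lambda_{\min}(A_i)=-1$. The problem interpolates, meaning that $f(W^*)=0$ for some $W^*$.
\end{assumption}

Li, Swartworth, Tak\'a\v{c}, Needell and Gower~\cite{SP2} proposed to solve interpolation problems by sampling one equation and projecting onto the roots of its second order expansion. Applied to $r_i(W)=0$, as in their treatment of matrix completion, the expansion is exact and their \SP{} method reads
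\begin{equation}\label{eq:SP2}
W^{t+1}=\argmin_{W}\norm{W-W^t}^2\quad\mbox{s.t.}\quad r_{i_t}(W)=0 .
\end{equation}
Their goal was an incremental method that needs no tuning and works without convexity. They proved convergence for sums of convex quadratics. They also suggested, with experimental support, that~\eqref{eq:SP2} solves matrix completion whenever an interpolating solution exists.

The usual tools do not settle this question. The constraint sets are not convex, so a step can move away from every solution. The steps are not damped, so $f$ need not decrease in expectation. In fact the suggestion fails as a global statement for narrow factorizations (Proposition~\ref{prop:counter}).

Our main result, Theorem~\ref{thm:main}, is that it holds at width $k\geq d$, for every system that satisfies Assumption~\ref{ass:main}. Suppose the equations are sampled with the weights of Section~\ref{sec:sampling}. Then from every $W^0$ of rank $d$ the iterates converge almost surely to a solution, and $\sum_t\E\sqrt{f(W^t)}$ is polynomially bounded. The data are arbitrary, and $W^0$ need not be small, large, random or close to a solution.

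At this width there are usually many solutions, so it also matters what \SP{} learns. Theorem~\ref{thm:sensing} shows that it estimates a $p\times p$ matrix of rank $\rho$, to any fixed relative accuracy, from $p\rho$ isotropic orthogonal measurements up to logarithmic factors.

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:method} derives the properties of one step, and Section~\ref{sec:theory} gives the convergence theory. Section~\ref{sec:apps} treats matrix completion and matrix sensing. All proofs are in the appendix.

\paragraph{Notation.} We write $\norm{\cdot}$ for the Euclidean and Frobenius norms, $\norm{\cdot}_2$ for the spectral norm and $\norm{\cdot}_*$ for the nuclear norm. Let $X_t\eqdef W^t(W^t)^\top$ and $r^t\eqdef(r_i(W^t))_{i\le n}$, and let $\E_t$ be the expectation given the first $t$ steps. The letter $C$ and the symbol $O(\cdot)$ involve absolute constants only.

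\section{Related Work}\label{sec:related}

\SP{} extends the stochastic Polyak step size~\cite{SPS}, and on linear equations it is the randomized Kaczmarz method~\cite{SV}. The general theory of projections onto non-convex sets is local~\cite{LLM,DIL,NR}. The closest global result we know of is due to Tan and Vershynin~\cite{TV}. It concerns rank-one phase retrieval with a fresh isotropic measurement at each step. We are not aware of an earlier global guarantee for undamped projections onto arbitrary bilinear equations.

Guarantees for stochastic gradient methods on such problems need a tuned step size. For matrix completion, Jin, Kakade and Netrapalli~\cite{JKN} also need a warm start, and De Sa, Olukotun and R\'e~\cite{DOR} analyze a modified iteration with small steps. Liu et al.~\cite{Aiming} allow large steps in a region where an aiming condition holds. Gradient flow on wide linear networks converges linearly under conditions on the initial imbalance~\cite{Min}. That argument uses a conservation law which~\eqref{eq:SP2} does not obey.

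Gunasekar et al.~\cite{Gunasekar} observed that wide factorizations can behave like nuclear norm minimization. The recovery guarantees of~\cite{LMZ,SSX} use small steps and a small initialization, and their sample sizes are quadratic in the rank and polynomial in the condition number. Linear dependence on the rank is obtained in~\cite{SZ,LH,CLY} by methods that know the rank and compute an initialization from the data.

We borrow three ideas. That a growing norm can act as a decaying step size is known for scale-invariant networks~\cite{ALL}. The matrix logarithm is the standard potential for exponentiated gradient updates~\cite{TRW}. Its scalar version was applied to factorized gradient descent in~\cite{AW}, although the equivalence with mirror descent breaks down without commutativity~\cite{LWLA}. Comparing a trajectory with its own time shift is a classical device for monotone flows~\cite{Brezis}.

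\section{The \SP{} Method on Bilinear Equations}\label{sec:method}

\subsection{The projection}

The form of the projection onto a quadric is classical~\cite{More}. We record it together with an exact identity.

\begin{lemma}\label{lem:proj}
Let $W$ have rank $d$. Its projection onto $\{r_i=0\}$ is unique and equals
\begin{equation}\label{eq:step}
W^+=(I+\gamma A_i)^{-1}W
\end{equation}
for a unique $\gamma\in(-1,1)$. For every $Y\in\R^{d\times k}$,
\begin{equation}\label{eq:pyth}
\norm{W^+-Y}^2=\norm{W-Y}^2-\norm{W^+-W}^2+\gamma r_i(Y)-\gamma\dotprod{A_i(W^+-Y),W^+-Y}.
\end{equation}
In particular,
\begin{equation}\label{eq:special}
\norm{W^+}^2\le\norm{W}^2-2\gamma b_i,\qquad
\norm{W^+-W}^2\le\gamma r_i(W)\le3\norm{W^+-W}^2 .
\end{equation}
\end{lemma}

The step~\eqref{eq:step} preserves the rank. It also preserves any block diagonal structure shared by $W$ and the $A_i$. Our results therefore cover quadratic networks $x\mapsto\norm{U^\top x}^2-\norm{V^\top x}^2$ as well, with $W=\diag(U,V)$ and $A_i=\diag(x_ix_i^\top,-x_ix_i^\top)/\norm{x_i}^2$.

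Let $\gamma_t$ be the multiplier of step $t$. We call $\theta_t\eqdef\sum_{u<t}|\gamma_u|$ the \emph{length} of the first $t$ steps.

\begin{lemma}\label{lem:det}
If $W^0$ has rank $d$, then for any order of the equations
\begin{equation}\label{eq:det}
\sum_{u<t}\gamma_u^2\le\log\det X_t-\log\det X_0,\qquad
\tr X_t\le\tr X_0+2\theta_t\max_i|b_i| .
\end{equation}
\end{lemma}

Since $\det X_t\le(\tr X_t)^d$ and $\theta_t\le t$, the sum $\sum_{u<t}\gamma_u^2$ grows at most logarithmically in $t$. Stochastic approximation usually obtains such a bound from a step size schedule, whereas \SP{} obtains it for free. This is a second order effect. A first order Polyak step multiplies $W$ by a matrix $I-\gamma A_i$, and for $0<|\gamma|\le1$ this \emph{decreases} the determinant.

\subsection{Sampling the equations}\label{sec:sampling}

Strohmer and Vershynin~\cite{SV} sample an equation in proportion to its squared gradient norm. We do the same, with a safeguard for equations whose gradient is small but whose residual is not:
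\begin{equation}\label{eq:weights}
\Prob(i_t=i\mid W^0,\dots,W^t)=\eta_t\,\omega_i(W^t),\qquad
\omega_i(W)\eqdef\max\{2\norm{A_iW}^2,\,|r_i(W)|\}.
\end{equation}
Here $\eta_t\eqdef1/\sum_i\omega_i(W^t)$ normalizes the weights.

\begin{lemma}\label{lem:weights}
In Lemma~\ref{lem:proj}, write $r=r_i(W)$ and $\omega=\omega_i(W)$. Then $\gamma$ and $r$ have the same sign, and
\[
\tfrac18|r|\le|\gamma|\,\omega\le3|r|,\qquad|\gamma\omega-r|\le64\gamma^2\omega .
\]
\end{lemma}

So, up to terms of order $\gamma_t^2$, the mean step is a gradient step on $\norm{r}^2/4$ with step size $\eta_t$.

\section{Convergence Theory}\label{sec:theory}

Let $\cA X\eqdef(\dotprod{A_i,X})_{i\le n}$, with adjoint $\cA^*c=\sum_ic_iA_i$ and smallest nonzero singular value $\sigma^+_{\min}$. Define
\[
\kappa\eqdef\max\{1,1/\sigma^+_{\min}\},\qquad
\beta\eqdef\norm{W^0}^2+\max_i|b_i|,\qquad
\Lambda\eqdef1+\log\frac{\beta}{(\det X_0)^{1/d}}\ \geq1 .
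\]

\begin{theorem}[Global convergence]\label{thm:main}
Let Assumption~\ref{ass:main} hold and let $W^0\in\R^{d\times k}$ be any matrix of rank $d$. Run \SP{}~\eqref{eq:SP2} with the sampling~\eqref{eq:weights}. Almost surely, $W^t$ converges at a geometric rate to a point $W^\infty$ with $f(W^\infty)=0$. Moreover,
\begin{equation}\label{eq:total}
\sum_{t=0}^\infty\E\sqrt{f(W^t)}\ \le\ (\kappa nd\Lambda)^{C}\,\beta .
\end{equation}
\end{theorem}

Thus the expected number of steps until $f\le\varepsilon^2$ is at most $(\kappa nd\Lambda)^C\beta/\varepsilon$. The geometric rate is asymptotic, and we give no polynomial bound on it. The number $\kappa$ measures the angles between the equations, as it does for the Kaczmarz method. The conditioning of the solution does not appear, and a small or ill-conditioned $W^0$ costs only powers of a logarithm.

Lemma~\ref{lem:det} is not enough to prove this. It allows $\norm{W^t}^2$ to grow like $\sqrt t$ while $|\gamma_t|$ decays like $1/\sqrt t$ and the residuals stay of order one. In that regime the multipliers are small, yet every step changes the residual by as much as its own size. So the residual does not follow a gradient flow. The next proposition excludes this behavior.

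\begin{proposition}[Halve or expand]\label{prop:halve}
There is an absolute constant $C_1$ for which the following holds in the setting of Theorem~\ref{thm:main}. Let $r^0\neq0$ and $\ell\ge1$, and set
\[
L\eqdef\lceil C_1\kappa\ell\sqrt d\,\rceil,\qquad\Theta\eqdef7000\,n^3L^4 .
\]
Let $t_1$ be the first $t$ such that $\norm{r^t}\le\norm{r^0}/2$ or $\theta_t\ge\Theta$. Then $t_1<\infty$ almost surely. If, almost surely, $\log\cond X_t\le\ell$ for all $t\le t_1$, then
\[
\Prob\big(\norm{r^{t_1}}>\tfrac12\norm{r^0}\big)\le C(nL)^{32}\;\E\sum_{t<t_1}\gamma_t^2 .
\]
\end{proposition}

The proof shows that a \emph{time average} of the residual obeys an energy inequality, even though the residual does not. If the residual fails to halve, this average is close to a nonzero constant over a long interval. During that interval \SP{} acts like a power method for a fixed indefinite matrix, and so it makes $X_t$ too ill-conditioned.

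Theorem~\ref{thm:main} then follows by counting. Failures to halve are paid for by growth of $\log\det X_t$, while each attempt adds only a polynomial amount to $\tr X_t$. Hence nearly all attempts succeed.

\section{Matrix Completion and Matrix Sensing}\label{sec:apps}

\subsection{Matrix completion}

Let $\Omega$ be any set of observed entries $a_{ij}$ of a $p_1\times p_2$ matrix, and let $d=p_1+p_2$. A step of \SP{} projects the rows $(u_i,v_j)$ onto $\{u^\top v=a_{ij}\}$, exactly as in~\cite{SP2}. The weights~\eqref{eq:weights} are easy to sample from. One proposes $(i,j)$ in proportion to $q_{ij}=\norm{u_i}^2+\norm{v_j}^2+|a_{ij}|$, which only requires keeping track of the row norms, and accepts with probability $\omega_{ij}/(2q_{ij})\ge2/5$. The matrices $A_i$ are mutually orthogonal, so $\kappa=1$ and Theorem~\ref{thm:main} gives the following.

\begin{corollary}
For every $\Omega$, all values $a_{ij}$ and every $W^0$ of rank $d$, \SP{} with the sampling~\eqref{eq:weights} converges almost surely to factors that fit all the observed entries. If $|a_{ij}|\le1$ and $W^0=\alpha I$ with $0<\alpha\le1$, then $\sum_t\E\sqrt{f(W^t)}\le(d\log(e/\alpha))^C$.
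\end{corollary}

The existence of an interpolating solution does not suffice at smaller width.

\begin{proposition}\label{prop:counter}
Apply \SP{} with $k=1$ to the fully observed matrix $(1,1)^\top$, that is, to $u_1v=1$ and $u_2v=1$. For any order of the equations, the iterates never leave the open set $\{u_1>1,\ u_2<-1,\ |v|<1\}$ once they are in it. On this set $\max_i|u_iv-1|\ge1$.
\end{proposition}

\subsection{Matrix sensing}

Now let $Z^*\in\R^{p\times p}$ be arbitrary. At step $t$ we receive an independent copy $B_t$ of a random orthogonal matrix $B$, and we project onto $\dotprod{B_t,UV^\top}=\dotprod{B_t,Z^*}$. Here the samples are \emph{not} reweighted. We assume that $B$ is isotropic:
\begin{equation}\label{eq:iso}
\E[\dotprod{B,Y}B]=Y/p\qquad\mbox{for all }Y\in\R^{p\times p}.
\end{equation}
Examples are Haar matrices, uniformly random signed permutations, and uniformly random real Pauli strings. In the last two cases a step costs $O(p^2)$ operations and one scalar equation.

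\begin{theorem}\label{thm:sensing}
Let $W^0=\alpha I_{2p}$ with any $\alpha>0$, and let $Z_t\eqdef U^t(V^t)^\top$. Let $\delta\in(0,1)$ and $\Lambda_*\eqdef\log\big((4p+\norm{Z^*}_*/\alpha^2)/\delta\big)$. With probability at least $1-2\delta$,
\[
\sum_{t=0}^\infty\norm{Z_t-Z^*}^2\ \le\ \frac{C\Lambda_*}{\delta^2}\;p\,\big(p\alpha^2+\Lambda_*^2\norm{Z^*}_*\big)^2 .
\]
\end{theorem}

Fix $\delta$ and take any $\alpha^2\le\norm{Z^*}_*/p$. By convexity, the average of $Z_0,\dots,Z_{T-1}$ has squared error $O(\Lambda_*^5\,p\norm{Z^*}_*^2/T)$. If $Z^*$ has rank $\rho$, the relative squared error is $O(\Lambda_*^5\,p\rho/T)$, whatever the condition number of $Z^*$.

Up to the logarithms, this is optimal for $p\le T\le p^2/2$. To see this, let $Z^*$ have $\rho=\lceil2T/p\rceil$ standard Gaussian rows and zeros elsewhere. Any $T$ linear measurements leave at least half of its variance unexplained. So every estimator has mean squared error at least $\frac12\E\norm{Z^*}^2\ge\frac{p}{6T}\E\norm{Z^*}_*^2$.

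\section{Conclusion}

On bilinear equations of full width, \SP{} is an incremental method with no tuning parameter that converges globally. These equations are linear in $WW^\top$, so the result concerns the reliability of a non-convex method and not the tractability of the problem. Theorem~\ref{thm:sensing} shows what the factorization gains: the linear Kaczmarz method needs on the order of $p^2$ measurements for the same task.

Three questions remain open. The exponent in~\eqref{eq:total} is large, and we have not tried to reduce it. We do not know whether Theorem~\ref{thm:main} holds with the uniform sampling used in~\cite{SP2}. Finally, Proposition~\ref{prop:counter} leaves room for convergence at widths well below $d$ when the data are random.

\appendix

\section{Proofs of the Lemmas}

\subsection{Proof of Lemma~\ref{lem:proj}}\label{app:proj}

Let $(\lambda_j,q_j)$ be orthonormal eigenpairs of $A_i$ and let $x_j=\norm{W^\top q_j}^2>0$. For $W^+$ of the form~\eqref{eq:step},
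\[
r_i(W^+)+b_i=\sum_j\frac{\lambda_jx_j}{(1+\gamma\lambda_j)^2}.
\]
Both $1$ and $-1$ are eigenvalues, so the right side decreases strictly from $+\infty$ to $-\infty$ on $(-1,1)$. Hence exactly one $\gamma$ in this interval gives $r_i(W^+)=0$. For this $\gamma$,
\[
r_i(Y)=-2\dotprod{A_iW^+,W^+-Y}+\dotprod{A_i(W^+-Y),W^+-Y}.
\]
Expanding $\norm{(W-W^+)+(W^+-Y)}^2$ and using $W-W^+=\gamma A_iW^+$ gives~\eqref{eq:pyth}. If $r_i(Y)=0$ and $Y\ne W^+$, then~\eqref{eq:pyth} and $I+\gamma A_i\succ0$ give $\norm{W-Y}>\norm{W-W^+}$. So $W^+$ is the unique projection. The choices $Y=0$ and $Y=W$ give~\eqref{eq:special}. \qed

\subsection{Proof of Lemma~\ref{lem:det}}

We have $x-\log(1+x)\ge x^2/4$ for $|x|<1$. The eigenvalues $\lambda_j$ of $A_{i_t}$ satisfy $\sum_j\lambda_j=0$ and $\sum_j\lambda_j^2\ge2$. Therefore
\[
\log\det X_{t+1}-\log\det X_t=2\sum_j\big(\gamma_t\lambda_j-\log(1+\gamma_t\lambda_j)\big)\ge\gamma_t^2 .
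\]
The bound on the trace follows from~\eqref{eq:special}. \qed

\subsection{Proof of Lemma~\ref{lem:weights}}

Let $\psi(x)=(2+x)/(1+x)^2$. In the notation of Section~\ref{app:proj},
\[
r=\gamma\sum_j\lambda_j^2x_j\,\psi(\gamma\lambda_j),\qquad\norm{A_iW}^2=\sum_j\lambda_j^2x_j .
\]
Since $\psi\ge3/4$ on $(-1,1)$, the signs agree and $|\gamma|\omega\le3|r|$. If $|\gamma|\ge1/8$, then $|\gamma|\omega\ge|r|/8$ and $|\gamma\omega-r|\le\omega\le64\gamma^2\omega$. If $|\gamma|<1/8$, then $|\psi(\gamma\lambda_j)-2|\le4|\gamma|$. This gives $\omega=2\norm{A_iW}^2$ and $|\gamma\omega-r|\le2\gamma^2\omega$, and so $|r|\le\frac54|\gamma|\omega$. \qed

\medskip
Together with~\eqref{eq:special}, the lemma shows that under the sampling~\eqref{eq:weights}
\begin{equation}\label{eq:moments}
\tfrac18\eta_t\norm{r^t}_1\le\E_t|\gamma_t|\le3\eta_t\norm{r^t}_1,\qquad
\E_t\norm{W^{t+1}-W^t}^2\ge\tfrac1{24}\eta_t\norm{r^t}^2 .
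\end{equation}
By~\eqref{eq:det} we also have
\begin{equation}\label{eq:eta}
\norm{W^t}^2\le\beta(1+2\theta_t),\qquad |r_i(W^t)|\le\omega_i(W^t)\le2\beta(1+2\theta_t).
\end{equation}

\subsection{The matrix logarithm under congruence}

\begin{lemma}\label{lem:log}
Let $X\succ0$ and $\ell\ge\max\{1,\log\cond X\}$. There is a linear map $\cK_X$ on $\R^{d\times d}$ with the following properties.
\begin{enumerate}
\item[(a)] $\norm{\cK_X(F)}_2=O(\ell\norm{F}_2)$.
\item[(b)] If $\norm{G-I}_2\le1/2$, then $\norm{\log(GXG^\top)-\log X-\cK_X(G-I)}_2=O(\ell\norm{G-I}_2^2)$.
\item[(c)] If $F$ is symmetric, then $\dotprod{F,\cK_X(F)}\ge2\norm F^2$. If $F$ also commutes with $X$, then $\cK_X(F)=2F$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $z>0$ let $P_z=X(X+zI)^{-1}$ and $Q_z=I-P_z$. Define
\[
\cK_X(F)\eqdef\int_0^\infty\big(Q_zFP_z+P_zF^\top Q_z\big)\frac{dz}z .
\]
Since $\norm{P_z}_2\le\min\{1,\lambda_{\max}(X)/z\}$ and $\norm{Q_z}_2\le\min\{1,z/\lambda_{\min}(X)\}$,
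\begin{equation}\label{eq:PQ}
\int_0^\infty\norm{P_z}_2\norm{Q_z}_2\frac{dz}z\le2+\log\cond X .
\end{equation}
This proves (a).

For (b), let $F=G-I$ and $X(s)=(I+sF)X(I+sF)^\top$ for $s\in[0,1]$. Then $\cond X(s)\le9\cond X$. Also $\dot X=F_sX+XF_s^\top$, where $F_s=F(I+sF)^{-1}$ satisfies $\norm{F_s-F}_2\le2\norm F_2^2$. Along this path $\dot P_z=Q_zF_sP_z+P_zF_s^\top Q_z$. The formula $\log X=\int_0^\infty(P_z-\frac1{1+z}I)\frac{dz}z$ therefore gives
\[
\frac d{ds}\log X(s)=\cK_{X(s)}(F_s).
\]
By~\eqref{eq:PQ}, $\norm{\frac d{ds}\cK_{X(s)}(F)}_2\le4\norm F_2\int_0^\infty\norm{\dot P_z}_2\frac{dz}z=O(\ell\norm F_2^2)$. With (a), this shows that $\norm{\cK_{X(s)}(F_s)-\cK_X(F)}_2=O(\ell\norm F_2^2)$. Integrating over $s$ proves (b).

For (c), work in an eigenbasis of $X$, with eigenvalues $x_j$. On a symmetric $F$, the map $\cK_X$ multiplies the entry $(i,j)$ by $(x_i+x_j)\frac{\log x_i-\log x_j}{x_i-x_j}$, read as $2$ when $x_i=x_j$. This factor is at least $2$, because the logarithmic mean is at most the arithmetic mean.
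\end{proof}

\section{Proof of Proposition~\ref{prop:halve}}

For $t<t_1$, \eqref{eq:moments} and~\eqref{eq:eta} bound $\E_t|\gamma_t|$ below by a positive constant. The length up to time $t_1$ is at most $\Theta+1$, so $\E t_1<\infty$.

Replacing $(W,b)$ by $(cW,c^2b)$ changes neither the multipliers nor the sampling probabilities. So we assume $\norm{r^0}=1$. Set
\[
H=n^2L^4,\qquad h=(nL)^{-5},\qquad\epsilon=h^3,\qquad\lambda=480\sqrt n,\qquad\varphi(x)=x\min\{x,\lambda\}.
\]
The constants hidden in $O(\cdot)$ below do not depend on $C_1$. We take $C_1$, and hence $L$, large compared with them.

We pass to continuous time. Let $\tau_t=\sum_{u<t}\eta_u$ and $T=\tau_{t_1}$. For $\tau\in[\tau_t,\tau_{t+1})$ put $W(\tau)=W^t$, $X(\tau)=X_t$ and $r(\tau)=r^t$. For an interval $I=[\sigma,\tau]\subset[0,T]$ define
\[
y(I)=\sum\gamma_te_{i_t}\in\R^n,\qquad\theta(I)=\sum|\gamma_t|,\qquad\cE(I)=\sum\norm{W^{t+1}-W^t}^2 .
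\]
The sums run over the steps that lead from $W(\sigma)$ to $W(\tau)$, that is, over $\sigma<\tau_{t+1}\le\tau$.

\paragraph{Step 1: the good event.}
Let $\Gamma=\E\sum_{t<t_1}\gamma_t^2$. We claim that, except with probability $O(n^2\Gamma/\epsilon^2)$, every $I\subset[0,T]$ satisfies
\begin{equation}\label{eq:good}
\Big\lVert y(I)-\int_Ir\Big\rVert\le\epsilon,\qquad
\Big|\theta(I)-\int_I\norm r_1\Big|\le\epsilon,\qquad
\int_I\varphi(\norm r)\le3\cE(I)+\epsilon .
\end{equation}
Let $\epsilon'=\epsilon/(8\lambda)$. Let $c^t\in[-1,1]^n$ be a function of $W^t$, and let $\xi_t=\gamma_tc^t_{i_t}-\eta_t\dotprod{c^t,r^t}$. By Lemma~\ref{lem:weights}, $|\E_t\xi_t|\le64\,\E_t\gamma_t^2$. The conditional variance of $\xi_t$ is at most $\E_t\gamma_t^2$. Markov's inequality for the conditional means and Doob's inequality for the martingale part give
\[
\Prob\Big(\max_{t\le t_1}\Big|\sum_{u<t}\xi_u\Big|>\epsilon'\Big)\le132\,\Gamma/\epsilon'^2 .
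\]
Apply this with $c^t=e_1,\dots,e_n$, with $c^t=\operatorname{sign}(r^t)$ and with $c^t=r^t/\max\{\norm{r^t},\lambda\}$. Also discard the event that $|\gamma_t|>\epsilon'$ for some $t<t_1$, which has probability at most $\Gamma/\epsilon'^2$.

On the remaining event, the choice $c^t=\operatorname{sign}(r^t)$ gives $\eta_t\norm{r^t}_1\le3\epsilon'$ for $t<t_1$. So for each choice of $c$, the sum of $\gamma_tc^t_{i_t}$ over $I$ is within $8\epsilon'$ of $\int_I\dotprod{c,r}$. This gives the first two bounds in~\eqref{eq:good}. The third follows from the last choice of $c$, for which $\lambda\dotprod{c^t,r^t}=\varphi(\norm{r^t})$ and, by~\eqref{eq:special}, $\lambda\gamma_tc^t_{i_t}\le3\norm{W^{t+1}-W^t}^2$.

Since $n^2/\epsilon^2\le(nL)^{32}$, it remains to derive a contradiction from~\eqref{eq:good} and $\norm{r^{t_1}}>1/2$. In that case $\norm r>1/2$ on $[0,T]$ and $\theta([0,T])\ge\Theta=7000\,nH$. The rest of the argument is deterministic.

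\paragraph{Step 2: two inequalities.}
Let $I=[\sigma,\tau]$. Summing~\eqref{eq:pyth} with $Y=W(\sigma)$ gives
\begin{equation}\label{eq:I1}
\norm{W(\tau)-W(\sigma)}^2+\cE(I)\le\dotprod{y(I),r(\sigma)}+\theta(I)\max_I\norm{W-W(\sigma)}^2 .
\end{equation}
Next, suppose that $I$ and two times $\sigma',\tau'$ lie in an interval on which the values of $W$ have diameter at most $\Delta$. Let $D'=W(\tau')-W(\sigma')$ and $Y=\frac12(W(\sigma')+W(\tau'))$. Then $r_i(\tau')-r_i(\sigma')=2\dotprod{A_iY,D'}$ for every $i$. Also $W(\tau)-W(\sigma)=-\sum\gamma_tA_{i_t}W^{t+1}$, and each $W^{t+1}$ in this sum is within $\Delta$ of $Y$. Therefore
\begin{equation}\label{eq:I2}
\big|\dotprod{y(I),r(\tau')-r(\sigma')}+2\dotprod{W(\tau)-W(\sigma),D'}\big|\le2\theta(I)\Delta\norm{D'} .
\end{equation}

\paragraph{Step 3: control after a moderate residual.}
Call $a\in[0,T]$ an \emph{anchor} if $\norm{r(a)}\le40$, and call $[a,a+3h]\cap[0,T]$ its \emph{window}. Let $I=[a,\tau]$ lie in the window, and suppose that $\theta(I)\le1/2$. Applying~\eqref{eq:I1} to the initial segments of $I$ gives
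\[
\max_I\norm{W-W(a)}^2\le80\,\theta(I),\qquad\cE(I)\le80\,\theta(I).
\]
From $x\le\lambda+\varphi(x)/\lambda$ and~\eqref{eq:good} we get
\[
\theta(I)\le\epsilon+\sqrt n\Big(3h\lambda+\frac{240\,\theta(I)+\epsilon}\lambda\Big),
\qquad\mbox{so}\qquad\theta(I)\le3000\,nh .
\]
As $\tau$ increases, $\theta(I)$ jumps by at most $\epsilon$, and $3000\,nh+\epsilon<1/2$. Hence the condition $\theta(I)\le1/2$ never fails. On the whole window we conclude that
\begin{equation}\label{eq:window}
\theta\le3000\,nh,\qquad\int\norm r=O(nh),\qquad\operatorname{diam}W=O(\sqrt{nh}).
\end{equation}

\paragraph{Step 4: an energy inequality for the averaged residual.}
Define
\[
\bar r(\tau)=\frac1h\int_\tau^{\tau+h}r,\qquad D(\tau)=\frac{W(\tau+h)-W(\tau)}h .
\]
Suppose that $I=[\tau,\tau+h]$ lies in a window. Then~\eqref{eq:I2}, with $\sigma'=\tau$ and $\tau'=\tau+h$, gives
\[
\dotprod{y(I),r(\tau+h)-r(\tau)}\le-h^2\norm{D(\tau)}^2+\theta(I)^2\Delta^2=-h^2\norm{D(\tau)}^2+O(n^3h^3).
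\]
Since $\norm{y(I)-h\bar r(\tau)}\le h^3$, for almost every such $\tau$
\begin{equation}\label{eq:diff}
\frac d{d\tau}\,\frac12\norm{\bar r(\tau)}^2\le-\norm{D(\tau)}^2+O(n^3h)+h\big(\norm{r(\tau)}+\norm{r(\tau+h)}\big).
\end{equation}

We now construct anchors $0=a_0<a_1<\cdots$ with gaps in $[h,2h]$. Suppose that we have reached $a_j\le H$. By~\eqref{eq:window}, the windows of $a_0,\dots,a_j$ carry a total length of at most $(H/h+1)\,3000\,nh<\Theta$. So they do not cover $[0,T]$, which means that $a_j+3h<T$.

To bound the initial value, apply~\eqref{eq:good} and~\eqref{eq:I1} to $[0,h]$. Since $\varphi(x)\ge4x-4$ and $\norm{r(0)}=1$, we get $4h\norm{\bar r(0)}-4h\le3h\norm{\bar r(0)}+O(n^2h^2)$. Hence $\norm{\bar r(0)}\le5$. The error terms in~\eqref{eq:diff} integrate to $O(n^3hH)=O(1/L)$. Thus for all $\tau\le a_j+2h$,
\begin{equation}\label{eq:energy}
\norm{\bar r(\tau)}\le6,\qquad\int_0^\tau\norm D^2\le18 .
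\end{equation}

For $I=[a_j,a_j+2h]$ this gives $\norm{y(I)}\le12h+\epsilon$. By~\eqref{eq:good} and~\eqref{eq:I1},
\[
\int_I\varphi(\norm r)\le3\cdot40\cdot12\,h+O(n^2h^2)<1600\,h=h\,\varphi(40).
\]
So $[a_j+h,a_j+2h]$ contains an anchor, which we take as $a_{j+1}$. We stop once $a_{j+1}>H$. It follows that~\eqref{eq:energy} holds for all $\tau\le H$, and that $[\tau,\tau+h]$ lies in a window for each such $\tau$.

\paragraph{Step 5: a long interval on which the averaged residual is almost constant.}
The numbers $H/L$ and $L/h$ are integers. For a starting time $\sigma_0$, write $\sigma_q=\sigma_0+qh$, $D_q=D(\sigma_q)$ and $\bar r_q=\bar r(\sigma_q)$. Sums and means over $q$ refer to $0\le q<L/h$. Average over $\sigma_0\in\bigcup_{0\le j<H/L}[jL,jL+h)$ and use~\eqref{eq:energy}. This yields a $\sigma_0$ for which the mean of $\norm{D_q}^2$ is at most $18/H$. On $[\sigma_0,\sigma_0+L]$, the diameter of $W$ is then
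\[
\Delta\le h\sum_q\norm{D_q}+O(\sqrt{nh})=O\big(1/(nL)\big).
\]

Apply~\eqref{eq:I2} to $I=[\sigma_q,\sigma_{q+1}]$, divide by $h$, and average over $\sigma'\in[\sigma_q,\sigma_{q+1}]$ and $\tau'\in[\sigma_{q'},\sigma_{q'+1}]$. This gives
\[
|\dotprod{\bar r_q,\bar r_{q'}-\bar r_q}|\le2\Delta\norm{D_q}+O(n\Delta^2+h^2).
\]
Adding the same bound with $q$ and $q'$ exchanged,
\[
\norm{\bar r_q-\bar r_{q'}}^2\le2\Delta\big(\norm{D_q}+\norm{D_{q'}}\big)+O\big(1/(nL^2)\big).
\]
Fix $q'$ with $\norm{D_{q'}}^2\le18/H$ and write $r_*=\bar r_{q'}$. The mean of $\norm{\bar r_q-r_*}^2$ is $O(1/(nL^2))$, and so
\begin{equation}\label{eq:const}
h\sum_q\norm{\bar r_q-r_*}=O(1/\sqrt n).
\end{equation}

The vector $r_*$ is not small. Take an anchor $a\in[\sigma_0,\sigma_0+2h]$ and let $I=[a,\sigma_0+L]$. By~\eqref{eq:window} and~\eqref{eq:const}, $\theta(I)=O(nL)$ and $\norm{y(I)}\le L\norm{r_*}+O(1)$. Since $\varphi(\norm r)>1/4$ on $I$, \eqref{eq:good} and~\eqref{eq:I1} give $L/4\le120L\norm{r_*}+O(1)$. Hence $\norm{r_*}\ge1/500$.

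\paragraph{Step 6: the contradiction.}
Let $S=\cA^*r_*$. By interpolation, every residual lies in the range of $\cA$, and so does $r_*$. Thus $\norm S\ge1/(500\kappa)$.

We have $X(\sigma_{q+1})=G_qX(\sigma_q)G_q^\top$, where $G_q$ is the product of the matrices $(I+\gamma_tA_{i_t})^{-1}$ over the steps of $[\sigma_q,\sigma_{q+1}]$. These steps have length $O(nh)$. Expanding the product gives $\norm{G_q-I}_2=O(nh)$, and shows that $G_q-I$ is within $O(n^2h^2)$ of $-\cA^*y([\sigma_q,\sigma_{q+1}])$ in spectral norm. Since $\norm{\cA^*c}_2\le\sqrt n\norm c$,
\[
\norm{G_q-I+hS}_2\le h\sqrt n\,\norm{\bar r_q-r_*}+O(n^2h^2).
\]
Lemma~\ref{lem:log} now gives
\[
\dotprod{S,\log X(\sigma_{q+1})-\log X(\sigma_q)}\le-2h\norm S^2+O(\ell)\norm S_*\big(h\sqrt n\,\norm{\bar r_q-r_*}+n^2h^2\big).
\]
Because $\tr S=0$, we have $|\dotprod{S,\log X(\tau)}|\le\ell\norm S_*$ on $[0,T]$. Summing over $q$ and using~\eqref{eq:const},
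\[
2L\norm S^2=O(\ell\norm S_*)=O(\ell\sqrt d\,\norm S).
\]
Thus $L=O(\kappa\ell\sqrt d)$, which is false when $C_1$ is large enough. \qed

\section{Proof of Theorem~\ref{thm:main}}

Let $x=\kappa nd\Lambda\ge2$. We show that for a large absolute constant $C_2$ and every integer $j\ge1$, with probability at least $1-2^{-j}$,
\begin{equation}\label{eq:tail}
\theta_\infty\le\bar\theta\eqdef(jx)^{C_2}\quad\mbox{and $W^t$ converges geometrically to a solution.}
\end{equation}
This implies the theorem. Letting $j\to\infty$ gives the almost sure statement. By~\eqref{eq:moments} and~\eqref{eq:eta},
\[
\sum_t\E\norm{r^t}\le16\,n\beta\;\E\big[\theta_\infty(1+2\theta_\infty)\big],
\]
and the tail bound~\eqref{eq:tail} turns this into~\eqref{eq:total}.

Fix $j$, and set
\[
\bar s=\beta(1+2\bar\theta),\qquad\ell=d\big(\Lambda+\log(1+2\bar\theta)\big),\qquad\mu=\bar s\,e^{-\ell}.
\]
Then $\det X_0\ge\bar s^{\,d}e^{-\ell}$. By~\eqref{eq:det} and~\eqref{eq:eta}, as long as $\theta_t\le\bar\theta$ we have
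\begin{equation}\label{eq:apriori}
\mu I\preceq X_t\preceq\bar sI,\qquad\sum_{u<t}\gamma_u^2\le\ell,\qquad\norm{r^t}\le2\sqrt n\,\bar s,\qquad\eta_t\ge\frac1{2n\bar s}.
\end{equation}

\paragraph{The local phase.}
Let $\zeta_t$ be the distance from $W^t$ to the solution set. Under~\eqref{eq:apriori} we claim that
\begin{equation}\label{eq:EB}
\zeta_t\le\kappa\sqrt{d/\mu}\;\norm{r^t}.
\end{equation}
Choose a symmetric $F_0$ with $\cA F_0=-r^t$ and $\norm{F_0}\le\kappa\norm{r^t}$, and let $F=F_0+\norm{F_0}_2I\succeq0$. Since $\cA I=0$, the matrix $(X_t+F)^{1/2}X_t^{-1/2}W^t$ is a solution. Its distance to $W^t$ is $\norm{(X_t+F)^{1/2}-X_t^{1/2}}\le\norm F/(2\sqrt\mu)$. This proves~\eqref{eq:EB}.

Suppose that $\zeta_t>0$, and let $Y$ be a nearest solution to $W^t$. Then $\norm{W^{t+1}-W^t}\le\zeta_t$, and so $\norm{W^{t+1}-Y}\le2\zeta_t$. By~\eqref{eq:pyth} and the concavity of the square root,
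\[
\zeta_{t+1}\le\zeta_t-\frac{\norm{W^{t+1}-W^t}^2}{2\zeta_t}+2|\gamma_t|\zeta_t .
\]
Let $g=\sqrt\mu/(432\,\kappa\sqrt{nd})$. By~\eqref{eq:moments} and~\eqref{eq:EB}, the fraction has conditional mean at least $3g\,\E_t|\gamma_t|$. Hence
\begin{equation}\label{eq:local}
\E_t\zeta_{t+1}\le\zeta_t-g\,\E_t|\gamma_t|\qquad\mbox{whenever }\zeta_t\le g .
\end{equation}

A \emph{local phase} that starts at time $t_0$ lasts until $\zeta_t+g(\theta_t-\theta_{t_0})$ first exceeds $g$. Its length is at most $2$. By~\eqref{eq:local} this quantity, stopped at the end of the phase, is a nonnegative supermartingale. So the phase ends with probability at most $\zeta_{t_0}/g$. If $\norm{r^{t_0}}\le2^{1-m}\sqrt n\,\bar s$, then
\[
\zeta_{t_0}/g\le864\,\kappa^2nd\,e^\ell\,2^{-m}\le1/4
\]
for a suitable integer $m=O(\ell+\log(\kappa n))$, which we now fix.

During the phase, \eqref{eq:moments}, \eqref{eq:apriori} and~\eqref{eq:EB} give $g\,\E_t|\gamma_t|\ge c\,\zeta_t$ for a deterministic $c\in(0,1)$. So $\E_t\zeta_{t+1}\le(1-c)\zeta_t$. By the Borel--Cantelli lemma, $\zeta_t$ decays geometrically almost surely on the event that the phase never ends. Since $\norm{W^{t+1}-W^t}\le\zeta_t$, the iterates then converge geometrically to a solution.

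\paragraph{Reaching the local phase.}
Take $L$ and $\Theta$ from Proposition~\ref{prop:halve}. An \emph{epoch} runs until the residual norm has halved, which is a success, or until the epoch has length at least $\Theta$. Let $\nu=\lceil C(nL)^{32}\ell\rceil$, with $C$ from the proposition, and let $N=(4\nu+1)m$.

A \emph{trial} runs up to $N$ epochs. As soon as $m$ consecutive epochs succeed, it enters a local phase. The trial ends if the $N$ epochs pass without this happening, or if the local phase ends. The next trial then begins. If the residual ever vanishes, the iterates are constant from then on, and we regard the current trial as never ending.

Each trial has length at most $N(\Theta+1)+2\le(\kappa n\ell)^C$. Since $\ell\le3C_2(jx)^2$, we can choose $C_2$ so that $j(\kappa n\ell)^C\le\bar\theta$ for all $j\ge1$. Then~\eqref{eq:apriori} holds throughout the first $j$ trials.

Condition on the past at the start of one of these trials, and apply Proposition~\ref{prop:halve} at the start of each of its epochs. Since $\sum\gamma_t^2\le\ell$, the expected number of unsuccessful epochs is at most $\nu$. Missing the local phase requires more than $4\nu$ of them, so it has probability at most $1/4$. After $m$ consecutive successes the residual norm is at most $2^{1-m}\sqrt n\,\bar s$, so the local phase ends with probability at most $1/4$. Each trial therefore ends with conditional probability at most $1/2$. With probability at least $1-2^{-j}$ one of the first $j$ trials never ends, and this proves~\eqref{eq:tail}. \qed

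\section{Proofs for Matrix Completion and Matrix Sensing}

\subsection{Proof of Proposition~\ref{prop:counter}}

On the given set $u_i\pm v\neq0$. The argument of Section~\ref{app:proj} only needs $x_j>0$ for the eigenvalues $\pm1$, so it applies and gives $u_i^+\pm v^+=(u_i\pm v)/(1\pm\gamma)$ with $|\gamma|<1$. Both $u_i+v$ and $u_i-v$ have the sign of $u_i$, and they keep it. So $u_i^+$ has the sign of $u_i$, and $|u_i^+|>|v^+|$. Since $u_i^+v^+=1$, we get $|u_i^+|>1>|v^+|$, and the set is invariant. Finally, $u_1$ and $u_2$ have opposite signs, so one of $u_1v$ and $u_2v$ is at most zero. \qed

\subsection{Proof of Theorem~\ref{thm:sensing}}

Let $A_t$ and $b_t$ be the data~\eqref{eq:bilinear} of step $t$, and let $r_t=\dotprod{A_t,X_t}-b_t$. Write $R=\norm{Z^*}_*$, $s_t=\tr X_t$ and
\[
X^*=\begin{pmatrix}0&Z^*\\Z^{*\top}&0\end{pmatrix},\qquad J=\begin{pmatrix}I&0\\0&-I\end{pmatrix}.
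\]
Then $b_t=\dotprod{A_t,X^*}$ and $|b_t|\le\norm{X^*}_*=2R$. By~\eqref{eq:special}, $s_{t+1}\le s_t+4R$. For a large absolute constant $C_3$, let
\[
\bar s=2p\alpha^2+C_3R\Lambda_*^2/\sqrt\delta,\qquad
\ell=\log(2\bar s/\alpha^2)\in\big[1,\ \Lambda_*+\log(2C_3\Lambda_*^2)\big].
\]
Let $t_*$ be the first $t$ with $s_t>\bar s$. Then $s_t\le2\bar s$ for $t\le t_*$.

\paragraph{Structure of the iterates.}
We have $A_t^2=I$ and $A_tJ=-JA_t$, so $(I+\gamma_tA_t)J(I+\gamma_tA_t)=(1-\gamma_t^2)J$. By induction,
\[
(W^t)^\top JW^t=c_tJ,\qquad c_t=\alpha^2\prod_{u<t}(1-\gamma_u^2)^{-1}.
\]
As $W^t$ is square, this gives $JX_tJ=c_t^2X_t^{-1}$, and in particular $\lambda_{\min}(X_t)\lambda_{\max}(X_t)=c_t^2$. For $t\le t_*$ it follows that
\begin{equation}\label{eq:sens}
\norm{\log(X_t/\alpha^2)}_2\le\ell,\qquad\sum_{u<t}\gamma_u^2\le\log(c_t/\alpha^2)\le\ell .
\end{equation}
Moreover, the off-diagonal block part $\hat X_t=\frac12(X_t-JX_tJ)$ of $X_t$ commutes with $X_t$.

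\paragraph{The norm stays below $\bar s$.}
Let $\xi_t=-2\gamma_tb_t-\dotprod{X^*,\log X_{t+1}-\log X_t}$. For $t<t_*$,
\begin{equation}\label{eq:xi}
\xi_t=\gamma_t\dotprod{X^*,\cK_{X_t}(A_t)-2A_t}+O(R\ell\gamma_t^2).
\end{equation}
For $|\gamma_t|\le1/3$ this follows from Lemma~\ref{lem:log}(a,b). For $|\gamma_t|>1/3$ it holds because all the terms are $O(R\ell)$.

Suppose that $s_t\ge2R$. Then $|r_t|\le2s_t=2\norm{A_tW^t}^2$, so Lemma~\ref{lem:weights} gives $|\gamma_t-r_t/(2s_t)|\le64\gamma_t^2$. By~\eqref{eq:iso}, $\E_t[r_tA_t]=\frac2p(\hat X_t-X^*)$. By Lemma~\ref{lem:log}(c),
\[
\dotprod{X^*,\cK_{X_t}(\hat X_t-X^*)-2(\hat X_t-X^*)}=2\norm{X^*}^2-\dotprod{X^*,\cK_{X_t}(X^*)}\le0 .
\]
So for a suitable absolute constant $C$, the variable $\xi_t'=\xi_t-CR\ell\gamma_t^2$ satisfies $\E_t\xi_t'\le0$. By~\eqref{eq:xi}, $|\xi_t'|=O(R\ell|\gamma_t|)$.

Let $M$ be the martingale with increments $\xi_t'-\E_t\xi_t'$ at the times $t<t_*$ with $s_t\ge2R$, and zero increments at all other times. By~\eqref{eq:sens}, $\sup_t\E M_t^2=O(R^2\ell^3)$. So with probability at least $1-\delta$ we have $\sup_t|M_t|=O(R\ell^{3/2}/\sqrt\delta)$.

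On this event, suppose that $t_*<\infty$. Let $t_0\le t_*$ be the smallest time such that $s_t\ge2R$ for all $t_0\le t\le t_*$. Then $s_{t_0}\le2p\alpha^2+6R$. By~\eqref{eq:special} and~\eqref{eq:sens},
\[
s_{t_*}\le s_{t_0}+\dotprod{X^*,\log X_{t_*}-\log X_{t_0}}+\sum_{t_0\le t<t_*}\xi_t\le2p\alpha^2+O(R\ell^2/\sqrt\delta).
\]
The hidden constant does not depend on $C_3$, and $\ell$ grows only logarithmically in $C_3$. So for large $C_3$ the right side is at most $\bar s$, a contradiction. Hence $\Prob(t_*<\infty)\le\delta$.

\paragraph{The total error.}
For $t<t_*$, Lemma~\ref{lem:weights} gives $|r_t|\le16\bar s|\gamma_t|$. By~\eqref{eq:iso}, $\E_tr_t^2=\frac4p\norm{Z_t-Z^*}^2$. With~\eqref{eq:sens} we obtain
\[
\E\sum_{t<t_*}\norm{Z_t-Z^*}^2\le64\,p\,\bar s^2\ell .
\]
Markov's inequality and $\ell=O(\Lambda_*)$ complete the proof. \qed

\end{document}
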